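# The cost of discarding the frequency index in Fourier-ICA of Gaussian sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier-ICA pools short-time Fourier coefficients over frequency, yet it can separate Gaussian sources. We determine how accurate any method that ignores the frequency index can be. We consider $n$ Gaussian sources with independent Fourier coefficients in $F\ge 4n$ bins. Their normalized power spectra are bounded above and below, and differ pairwise by at least $\varepsilon\le 1/6$ in root mean square. For long recordings containing $N$ coefficient vectors, the minimax cross-talk of such methods is, up to constant factors,

$$
\frac1N\Big(\frac{n^2}{\varepsilon^2}+\frac{r^2}{\varepsilon^4}\Big),\qquad r=\min\Big\{n,\ \frac{\log(1+F\varepsilon^2)}{\varepsilon^2}\Big\}.
$$

Symmetric complex-valued Fourier-ICA, with either of its usual nonlinearities, has worst-case order $n^2/(N\varepsilon^4)$. Methods that use the frequency index reach $n^2/(N\varepsilon^2)$. Thus, with few sources, Fourier-ICA has the best order possible without the index. With sufficiently many sources, the whole gap can be closed without using the index.

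*Key words:* blind source separation, independent component analysis, minimax lower bound, variance dependencies, permutation mixtures

## 1. Introduction

Rhythmic sources in spontaneous EEG and MEG are often close to Gaussian, which makes them difficult for independent component analysis (ICA). Hyvärinen et al. (2010) therefore proposed Fourier-ICA, in which the short-time Fourier coefficients of all windows and frequencies form a single sample for complex-valued ICA (Bingham and Hyvärinen, 2000). They proved that, with infinite data, maximizing the sum of kurtoses separates Gaussian sources whose power spectra are linearly independent.

Gaussian sources can only be told apart by their spectra, but Fourier-ICA never sees which frequency a coefficient came from. The separation theorem does not say what this costs. The question matters most when the spectra are similar, as were those of many MEG components in the original study.

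The accuracy obtainable with the frequency index is well understood (Pham and Garat, 1997; Doron et al., 2007). Bi et al. (2026) give high-dimensional lower bounds for the related problem with labelled environments. Without the index, the data follow the variance-dependent model of Hyvärinen and Hurri (2004), for which Kawanabe and Müller (2005) derived estimating functions and asymptotic distributions. Minimax rates for ordinary ICA were found by Auddy and Yuan (2023), assuming independent sources with kurtoses bounded away from zero. Pooled coefficients of sources with similar spectra need not satisfy either assumption. As far as we know, the minimax error for pooled data has not been determined.

A natural guess is that a spectral difference of size $\varepsilon$ carries information $\varepsilon^2$ with the index and $\varepsilon^4$ without it. Such fourth powers are familiar from weakly separated mixtures (Chen, 1995; Han and Niles-Weed, 2024). However, this guess overlooks the other sources. Their amplitudes reveal something about the frequency of a coefficient vector, and this helps in separating the pair under consideration.

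Here, we find the size of this effect in the Gaussian model of Section 2. The analysis has three parts:

1. a bound showing that, for similar spectra, no smooth convex nonlinearity removes the fourth power from symmetric Fourier-ICA;
2. a construction of spectra for which no frequency-blind method removes it, in a group of sources whose size is of order $r$;
3. a matching upper bound for long recordings, obtained by fitting a Gaussian mixture.

The proofs are in the Appendix.

## 2. Model

### 2.1. Gaussian sources in the Fourier domain

We observe $N=TF$ vectors

$$
\mathbf x_{tf}=\mathbf A\mathbf s_{tf},\qquad t=1,\dots,T,\quad f=1,\dots,F,\tag{1}
$$

where $t$ indexes the window, $f$ indexes the frequency bin, and $\mathbf A$ is an invertible complex $n\times n$ matrix. All coefficients $s_{k,tf}$ are independent, zero-mean, circular complex Gaussian variables, with variances $m_k(f)$. This is the usual Whittle model. It is exact for independent, circularly stationary Gaussian windows (omitting the zero and Nyquist bins), and it approximates long non-overlapping windows of stationary Gaussian processes.

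In expectations, $f$ is uniformly distributed. Fix $\kappa\ge2$. Denote by $\mathcal M$ the set of $F\times n$ matrices $\mathbf M=(m_k(f))$ such that

$$
E\{m_k\}=1,\qquad \kappa^{-1}\le m_k(f)\le\kappa,\qquad E\{(m_k-m_l)^2\}\ge\varepsilon^2\quad(k\ne l).\tag{2}
$$

Throughout, we assume $n\ge2$, $F\ge4n$ and $0<\varepsilon\le1/6$. For comparison, the separation theorem of Hyvärinen et al. (2010) requires $F\ge n$. The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change from line to line. We put

$$
r=\min\{n,\ \varepsilon^{-2}\log(1+F\varepsilon^2)\}.\tag{3}
$$

### 2.2. Frequency-blind estimators

An estimator $\mathbf W$ of the separating matrix, possibly randomized, is called *frequency-blind* if permuting the $F$ vectors of any window leaves it unchanged. Every method that treats the coefficients as one unordered sample is frequency-blind. This includes Fourier-ICA with real or complex mixing, with deflation, with adaptive nonlinearities, or with JADE in place of FastICA. The definition also permits use of the window index.

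### 2.3. Measuring the cross-talk

For $\mathbf Q=\mathbf W\mathbf A$, the total cross-talk is

$$
L(\mathbf W,\mathbf A)=\min_\pi\sum_{j=1}^n\Big(1-\frac{|q_{j,\pi(j)}|^2}{\sum_k|q_{jk}|^2}\Big),\tag{4}
$$

where $\pi$ ranges over permutations. Its coefficient for long recordings is

$$
R(\mathbf W,\mathbf M)=\lim_{b\to\infty}\ \limsup_{T\to\infty}\ \sup_{\mathbf A}\ E\{\min(b,NL)\}.\tag{5}
$$

The truncation at $b$ is the standard way to define an asymptotic risk through limiting distributions.

## 3. Bounds and Examples

### 3.1. Bound 1: Changing the nonlinearity

#### 3.1.1. Methods

Write $\mathbf y_{tf}=\mathbf W\mathbf x_{tf}$. Symmetric Fourier-ICA returns a complex matrix $\mathbf W_G$ that globally maximizes $\sum_{t,f,j}G(|y_{j,tf}|^2)$ subject to $N^{-1}\sum_{t,f}\mathbf y_{tf}\mathbf y_{tf}^*=\mathbf I$. We allow any $G$ whose second derivative on $[0,\infty)$ is continuous, positive and polynomially bounded. Both the kurtosis $G(u)=u^2$ and the robust choice $G(u)=-\log(1+u)$ qualify. Define

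$$
d_{kl}(f)=\frac{(m_k(f)-m_l(f))^2}{m_k(f)m_l(f)}.
$$

#### 3.1.2. Results and Discussion

**Theorem 1.** *For $\mathbf M\in\mathcal M$, we have $R(\mathbf W_G,\mathbf M)=\sum_{k\ne l}V_{kl}$, where $V_{kl}$ is the asymptotic variance of the leakage of source $l$ into output $k$. It satisfies $V_{kl}\le C_G/\varepsilon^4$, where $C_G$ depends only on $G$ and $\kappa$. If $m_k$ and $m_l$ differ by less than a factor of two in every bin, then for every allowed $G$,*

$$
V_{kl}\ \ge\ \Big(E\Big\{\frac{d_{kl}^2(1-d_{kl})}{(1-2d_{kl})^2}\Big\}\Big)^{-1}.\tag{6}
$$

As an example, take two sources with spectra $(1+a,1-a)$ on half of the bins and $(1-a,1+a)$ on the rest. Then $d=4a^2/(1-a^2)$ is constant. By Equation (12) below, kurtosis gives $V_{12}=(1+3d/2)/d^2+(1-a^2)/4$, so (6) is sharp as $a\to0$.

When the two spectra are 1 dB apart, kurtosis gives $V_{12}\approx381$, and no allowed nonlinearity gives less than $297$. Maximum likelihood with the frequency index gives $(1+d/2)/(d+d^2/4)\approx19$.

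### 3.2. Bound 2: Spectra that hide the frequency

#### 3.2.1. Methods

Let $K=2^q$ satisfy $F/4<K\le F/2$, and put

$$
a=\sqrt2\,\varepsilon,\qquad h=\max\{2,\lfloor r/12\rfloor\}.
$$

Take two disjoint blocks of $K$ bins, each indexed by $z\in\mathbb F_2^q$. Let $\chi_1,\dots,\chi_n$ be distinct non-constant Walsh functions, that is, non-trivial characters of $\mathbb F_2^q$. For $k\le h$, set $m_k=1+a\chi_k$ on the first block. For $k>h$, do the same on the second block. Everywhere else, set $m_k=1$.

The functions $m_k-1$ are orthogonal to each other and to constants, and $E\{(m_k-m_l)^2\}=2a^2K/F>\varepsilon^2$. Hence $\mathbf M\in\mathcal M$, and $\mathbf M$ has full column rank, as the original separation theorem requires. Moreover,

$$
d_{kl}(f)\le9\varepsilon^2\le1/4\quad\text{for all }k,l,f.\tag{7}
$$

#### 3.2.2. Results and Discussion

**Theorem 2.** *The Walsh functions can be chosen so that, for every $T\ge1$ and every frequency-blind $\mathbf W$, even one that knows $\mathbf M$,*

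$$
\sup_{\mathbf A\in O(n)}E\{L\}\ \ge\ c\min\Big\{n,\frac{n^2}{N\varepsilon^2}\Big\}+c\min\Big\{r,\frac{r^2}{N\varepsilon^4}\Big\}.
$$

*Furthermore, $R(\mathbf W,\mathbf M)\ge c(n^2/\varepsilon^2+r^2/\varepsilon^4)$. In both bounds, the first term holds for all estimators.*

Thus, when $r=n$, a frequency-blind method needs on the order of $n/\varepsilon^4$ vectors to bring the average cross-talk per source below a small constant. The bound already holds for real mixing matrices.

For the same spectra, (6) and (7) give $R(\mathbf W_G,\mathbf M)\ge n(n-1)/(243\varepsilon^4)$. The worst-case order of Fourier-ICA is therefore $n^2/\varepsilon^4$ for every $n$.

### 3.3. Bound 3: Inferring the frequency from the other sources

#### 3.3.1. Methods

We fit a Gaussian mixture to the pooled sample. Let $\mathbf W_{\rm mix}$ be obtained by globally maximizing

$$
\sum_{t,f}\log\Big[\,|\det\mathbf W|^2\,\frac1F\sum_{f'=1}^F\prod_{k=1}^n\frac{\exp(-|y_{k,tf}|^2/m'_k(f'))}{m'_k(f')}\Big]\tag{8}
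$$

over $\mathbf W$ and over all $\mathbf M'$ that satisfy the first two conditions in (2). This estimator is frequency-blind. It uses $F$ and $\kappa$, but neither $\mathbf M$ nor $\varepsilon$.

#### 3.3.2. Results and Discussion

**Theorem 3.** *For every $\mathbf M\in\mathcal M$, we have $R(\mathbf W_{\rm mix},\mathbf M)\le C(n^2/\varepsilon^2+r^2/\varepsilon^4)$. Together with Theorem 2, this gives*

$$
\inf_{\mathbf W\text{ frequency-blind}}\ \sup_{\mathbf M\in\mathcal M}R(\mathbf W,\mathbf M)\ \asymp\ \frac{n^2}{\varepsilon^2}+\frac{r^2}{\varepsilon^4},\tag{9}
$$

*with constants depending only on $\kappa$.*

Writing $\ell=\log(1+F\varepsilon^2)$, the worst-case orders of $R$ are as follows.

| Number of sources | Fourier-ICA | Best frequency-blind method | Best method with the index |
|---|---|---|---|
| $n\le \ell/\varepsilon^2$ | $n^2/\varepsilon^4$ | $n^2/\varepsilon^4$ | $n^2/\varepsilon^2$ |
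| $\ell/\varepsilon^2\le n\le \ell/\varepsilon^3$ | $n^2/\varepsilon^4$ | $\ell^2/\varepsilon^8$ | $n^2/\varepsilon^2$ |
| $n\ge \ell/\varepsilon^3$ | $n^2/\varepsilon^4$ | $n^2/\varepsilon^2$ | $n^2/\varepsilon^2$ |

In the middle range, the optimal order of the total cross-talk does not depend on $n$. There, adding sources (and the corresponding channels) *reduces* the order of the worst-case cross-talk per source.

## 4. General discussion

We determined how far Fourier-ICA can be improved for Gaussian sources while frequency remains an unobserved sampling index. With up to about $\ell/\varepsilon^2$ sources, the worst-case loss is caused by pooling itself, and another ICA algorithm can gain at most a constant factor. With more sources, joint modelling of their amplitudes does better. From about $\ell/\varepsilon^3$ sources onwards, the frequency index no longer affects the order of the error.

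Typical EEG/MEG analyses retain a few dozen components, so very similar spectra place them in the first range. For nearly Gaussian rhythms, this supports retaining the frequency index.

The results have several limits. They concern model (1), so they do not cover amplitude modulation or the half-overlapping windows used in the original experiments. The constants depend on the dynamic range $\kappa$. The upper bounds concern global maximizers as $T\to\infty$ with the other parameters fixed. We have not shown that (8) can be maximized efficiently, or how long a recording it needs to reach its limiting accuracy.

## A. Mathematical analysis of frequency-blind separation

Put $u_k=|s_k|^2$ and $\lambda_k=1/m_k$. Given $f$, the $u_k$ are independent exponential variables with means $m_k(f)$. The phases of the sources are independent, uniform, and independent of $(f,\mathbf u)$. For a given pair $k\ne l$ and real functions of $(f,\mathbf u)$, write

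$$
\Delta=\lambda_k-\lambda_l,\qquad \langle w,w'\rangle=E\{ww'u_ku_l\},\qquad\|w\|^2=\langle w,w\rangle.
$$

Note that $\langle1,\lambda_k\rangle=\langle1,\lambda_l\rangle=1$ and $\|\Delta\|^2=E\{d_{kl}\}$. For matrices, $\|\cdot\|$ is the Frobenius norm.

### A.1. Cross-talk of estimating equations

We first adapt a standard linearization (Amari and Cardoso, 1997; Kawanabe and Müller, 2005).

**Lemma 1.** *Assume the following:*

1. *After reordering and rephasing its rows, $\mathbf W\mathbf A\to\mathbf I$ in probability. Also, $\hat\theta\to\theta_0$ in probability, where $\theta$ is a finite-dimensional parameter.*
2. *For each pair $k<l$, the equation $\sum_{t,f}w(f,|y_1|^2,\dots,|y_n|^2;\hat\theta)\,y_k\bar y_l=0$ holds for two real weights $w$. They are continuously differentiable in $(\mathbf u,\theta)$, and they and their derivatives are polynomially bounded in $\mathbf u$, uniformly near $\theta_0$.*
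3. *At $\theta_0$, the $2\times2$ matrix of inner products of these weights with $\lambda_k,\lambda_l$ is invertible.*

*Then $NL$ converges in distribution to a variable with mean $\sum_{k\ne l}V_{kl}$. Here $V_{kl}=\|\psi\|^2$, where $\psi$ is the linear combination of the two weights that satisfies*

$$
\langle\psi,\lambda_k\rangle=1,\qquad\langle\psi,\lambda_l\rangle=0.\tag{10}
$$

PROOF. Write $\mathbf W\mathbf A=\mathbf D(\mathbf I+\mathbf H)$, where $\mathbf D$ is diagonal and $\mathbf H$ has zero diagonal, and absorb $|\mathbf D|$ into $\theta$. After division by $N$, the equations read $\Psi_T(\mathbf H,\hat\theta)=0$, where $\Psi_T$ is an average over independent, identically distributed windows.

Averaging over phases gives $E\{\Psi_T(0,\theta)\}=0$ for every $\theta$. An empirical process whose functions are Lipschitz in a bounded finite-dimensional parameter, with a square-integrable Lipschitz constant, is asymptotically equicontinuous (van der Vaart, 1998, Example 19.7 and Lemma 19.24). Hence $\Psi_T(0,\hat\theta)=\Psi_T(0,\theta_0)+o_P(N^{-1/2})$.

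The derivative of $\Psi_T$ in $\mathbf H$ converges locally uniformly to its expectation. At $(0,\theta_0)$, averaging over phases leaves only two terms in the differential of the equation with weight $w$:

$$
H_{kl}E\{u_l\,\partial_k(u_kw)\}+\bar H_{lk}E\{u_k\,\partial_l(u_lw)\}
=\langle w,\lambda_k\rangle H_{kl}+\langle w,\lambda_l\rangle\bar H_{lk}.
$$

The equality is integration by parts against the exponential densities. By Assumption 3, the differential is invertible. Taylor's formula therefore gives

$$
H_{kl}=-N^{-1}\sum_{t,f}\psi\,s_k\bar s_l+o_P(N^{-1/2}).
$$

Since $L=(1+o_P(1))\|\mathbf H\|^2$, the central limit theorem proves the Lemma. ∎

Our criteria depend on $\mathbf W$ and $\mathbf A$ only through $\mathbf W\mathbf A$, up to an additive constant, and the arguments below apply to any measurable choice of maximizer. The convergence is therefore uniform in $\mathbf A$, and $R=\sum_{k\ne l}V_{kl}$.

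### A.2. Fourier-ICA: proof of Theorem 1

The sample covariance of the sources tends to $\mathbf I$. Thus $\mathbf Q$ is asymptotically unitary, and the criterion divided by $N$ converges uniformly to

$$
\sum_jE\Big\{\phi\Big(\sum_k|q_{jk}|^2m_k\Big)\Big\},\qquad\phi(m)=\int_0^\infty G(m\xi)e^{-\xi}d\xi.
$$

The function $\phi$ is strictly convex and $(|q_{jk}|^2)$ is doubly stochastic. By Jensen's inequality, the limit is at most $\sum_kE\{\phi(m_k)\}$. As the spectra are distinct, equality holds exactly when each row has one non-zero entry. This proves consistency.

The constraint and the stationarity condition give the equations of Lemma 1, with weights $1$ and $w=G'(u_k)-G'(u_l)$. Putting $\gamma(m)=\int_0^\infty G'(m\xi)\xi e^{-\xi}d\xi$, we have

$$
\langle w,\Delta\rangle=-E\{(m_k-m_l)(\gamma(m_k)-\gamma(m_l))\}.\tag{11}
$$

Since $\gamma'$ is bounded away from zero on $[\kappa^{-1},\kappa]$, this has modulus at least $c_G\varepsilon^2$ for some $c_G>0$. Lemma 1 applies with

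$$
\psi=\frac{w-\langle w,\lambda_l\rangle}{\langle w,\Delta\rangle},\qquad V_{kl}=\|\psi\|^2\le\frac{C_G}{\varepsilon^4}.\tag{12}
$$

For the lower bound, write $\psi=\psi_0+b$, where $b$ is constant and $\psi_0$ changes sign when $u_k$ and $u_l$ are exchanged. Then $\langle\psi_0,\Delta\rangle=1$. Fix $f$, and let a subscript $f$ denote conditioning on it. Let $p$ be the density of $(u_k,u_l)$, and let $\tilde p$ be that density with its arguments exchanged. Symmetrizing, and minimizing over $b$ pointwise, gives

$$
\langle\psi_0,\Delta\rangle_f=\frac\Delta2\int u_ku_l\psi_0(p-\tilde p),\qquad
\|\psi\|_f^2\ge2\int u_ku_l\psi_0^2\frac{p\tilde p}{p+\tilde p}.
$$

By the Cauchy–Schwarz inequality, $\langle\psi_0,\Delta\rangle_f^2$ is at most $\|\psi\|_f^2$ times

$$
\frac{\Delta^2}8\int u_ku_l\frac{(p-\tilde p)^2(p+\tilde p)}{p\tilde p}
=\frac{\Delta^2}4\Big(\int u_ku_l\frac{p^2}{\tilde p}-m_km_l\Big).
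$$

The last integral converges because the spectra differ by less than a factor of two. It equals

$$
\frac{\lambda_k\lambda_l}{(2\lambda_k-\lambda_l)^2(2\lambda_l-\lambda_k)^2}=\frac{m_km_l}{(1-2d_{kl})^2}.
$$

Since $\Delta^2m_km_l=d_{kl}$, the factor is $d_{kl}^2(1-d_{kl})/(1-2d_{kl})^2$. Applying Cauchy–Schwarz over $f$ to $1=E\{\langle\psi_0,\Delta\rangle_f\}$ gives (6). ∎

### A.3. Hiding the frequency: proof of Theorem 2

In each window, independently, shuffle the $K$ vectors of the first block uniformly at random. This does not change a frequency-blind estimator, so it suffices to bound all estimators based on the shuffled data. We use the following form of Assouad's method (Tsybakov, 2009, Section 2.7).

**Lemma 2.** *Let $\mathcal K$ be a set of $p\ge2$ sources. Suppose that the Fisher information of the data is at most $N\bar J\|\mathbf X\|^2$ along every curve in $O(n)$ whose velocity $\mathbf X=\mathbf A^{-1}\dot{\mathbf A}$ is supported on $\mathcal K\times\mathcal K$. Put $\delta^2=c_0\min\{1/p,1/(N\bar J)\}$, where $c_0$ is a sufficiently small absolute constant. Then every estimator satisfies*

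$$
\sup_{\mathbf A\in O(n)}E\{\min(L,p^2\delta^2)\}\ge p^2\delta^2/64.
$$

*Proof of Lemma:* Let $\sigma$ be a uniformly random vector of $e=p(p-1)/2$ signs. Let $\mathbf X_\sigma$ be the skew-symmetric matrix on $\mathcal K$ with these signs above the diagonal, and let $\mathbf A_\sigma=\exp(\delta\mathbf X_\sigma)$.

The exponential is 1-Lipschitz on skew-symmetric matrices, so changing one sign moves $\mathbf A_\sigma$ along a curve of length at most $2\sqrt2\delta$. The total variation distance is at most the $L^2$ distance between the square roots of the densities. That distance is at most half the integral of the square root of the Fisher information, hence at most $\delta\sqrt{2N\bar J}\le1/2$. Every guess of $\sigma$ therefore has at least $e/4$ wrong signs on average.

Call $\sigma$ regular if $\|\mathbf X_\sigma\|_{\rm op}\le C_1\sqrt p$. For a large absolute $C_1$, this has probability at least $7/8$ (Vershynin, 2018, Theorem 4.4.5, applied to the upper triangle). Choose $c_0$ so that $C_1\delta\sqrt p\le0.1$. For regular $\sigma,\sigma'$, corresponding columns of $\mathbf A_\sigma$ and $\mathbf A_{\sigma'}$ have inner product at least $0.98$, so the identity permutation is optimal in (4). The power series of the exponential then gives

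$$
L(\mathbf A_{\sigma'}^T,\mathbf A_\sigma)\ge\tfrac12\|\mathbf A_\sigma-\mathbf A_{\sigma'}\|^2\ge\tfrac12\big(2-\exp(0.1)\big)^2\delta^2\|\mathbf X_\sigma-\mathbf X_{\sigma'}\|^2\ge3\delta^2d_H(\sigma,\sigma'),
$$

where $d_H$ is the Hamming distance.

For orthogonal $\mathbf A$, each term in (4) is the squared sine of the angle between a column of $\mathbf W^*$ and a column of $\mathbf A$. Thus $\sqrt L$ is a distance between unordered tuples of lines. Let $\hat\sigma$ minimize $L(\mathbf W,\mathbf A_{\hat\sigma})$ among regular sign vectors. For regular $\sigma$, the triangle inequality gives $3\delta^2d_H(\hat\sigma,\sigma)\le4L$, and hence $\delta^2d_H(\hat\sigma,\sigma)\le2\min(L,p^2\delta^2)$. Regular $\sigma$ contribute at least $e/4-e/8\ge p^2/32$ to the mean of $d_H$. This proves the Lemma.

*The Fisher information.* If the bin of a vector is known, its score along $\mathbf X$ is

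$$
2\sum_{k<l}X_{kl}(\lambda_k-\lambda_l)\,\mathrm{Re}(s_k\bar s_l).
$$

The terms for different pairs or vectors are uncorrelated because of the uniform phases. Lemma 2 therefore applies to the unshuffled data with $p=n$ and $\bar J=9\varepsilon^2$, by (7). This gives the first terms in the Theorem, for all estimators.

Now consider one shuffled window. Let $z_i$ be the bin at position $i$ of the first block, and let $U=(u_{ik})_{i\le K,\,k\le h}$ collect the squared source moduli there. The posterior of the shuffle depends on the data only through $U$. The score of the shuffled data is the conditional expectation of the score above, and its terms remain uncorrelated. For $k,l\le h$, we have $\Delta=0$ outside the first block. By symmetry among positions, Lemma 2 applies to $\mathcal K\subset\{1,\dots,h\}$ whenever

$$
E\{\mu^2u_{1k}u_{1l}\}\le\bar J\quad\text{for all distinct }k,l\in\mathcal K,\qquad\text{where }\mu=E\{\Delta(z_1)\mid U\}.\tag{13}
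$$

We will prove (13) with $\bar J=C\varepsilon^4$.

Let $U'$ be $U$ without $u_{1k}$ and $u_{1l}$. On the first block, $\lambda_k=(1-a\chi_k)/(1-a^2)$. Hence

$$
|\partial\mu/\partial u_{1k}|=|\mathrm{cov}(\Delta(z_1),\lambda_k(z_1)\mid U)|\le Ca^2,
$$

and likewise for $u_{1l}$. Both variables have conditional mean at most 2 given $U'$. Consequently, $|\mu-E\{\mu\mid U'\}|\le Ca^2(u_{1k}+u_{1l}+4)$, and

$$
E\{\mu^2u_{1k}u_{1l}\}\le Ca^4+Ca^2(\beta_k+\beta_l),\qquad
\beta_j=E\big\{E\{\chi_j(z_1)\mid U\setminus u_{1j}\}^2\big\}.\tag{14}
$$

It remains to make $\beta_j\le C\varepsilon^2$ for most $j$.

*Choice of the Walsh functions.* Put $\eta=2a^2=4\varepsilon^2$. Then

$$
\exp(3h\eta)-1\le6F\varepsilon^2.\tag{15}
$$

If $h\le r/12$, this follows from (3). If $h=2$, the left side is at most $48\varepsilon^2$, and $F\ge8$.

For $j\le h$, let $S$ contain each element of $\{1,\dots,h\}\setminus\{j\}$ independently with probability $\eta$. Let $\omega_j$ be the probability that $\chi_j$ belongs to the group generated by $\{\chi_k:k\in S\}$. This group has at most $2^{|S|}$ elements. If the distinct characters are chosen uniformly at random, the mean of $\omega_j$ is therefore at most

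$$
\frac{E\{2^{|S|}\}-1}{K-1}\le\frac{\exp(h\eta)-1}{K-1}\le48\varepsilon^2.
$$

Fix a choice for which the average of $\omega_j$ over $j$ satisfies this bound, and let $\mathcal K=\{j\le h:\omega_j\le144\varepsilon^2\}$. Then $|\mathcal K|>2h/3$, so $|\mathcal K|\ge\max(2,r/36)$.

*Replacing amplitudes by erasures.* We use a mean-square version of the erasure comparison of Polyanskiy and Wu (2018). Let $B$ be a sign with $P(B=1)=\theta$. Given $B=\pm1$, let $u$ have the exponential density $p_\pm$ with mean $1\pm a$. By Cauchy–Schwarz,

$$
\frac{\mathrm{var}\,E\{B\mid u\}}{\mathrm{var}\,B}
=\int\frac{\theta(1-\theta)(p_+-p_-)^2}{\theta p_++(1-\theta)p_-}
\le\int(\sqrt{p_+}-\sqrt{p_-})^2=2-2\sqrt{1-a^2}\le\eta.
$$

Apply this to $B=\chi_k(z_i)$ and $u=u_{ik}$, conditionally on all the other observations $O$. For $\xi=\chi_j(z_1)$, the function $E\{\xi\mid B,O\}$ is affine in $B$, and $u$ is independent of $(\xi,O)$ given $B$. Thus

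$$
E\{E\{\xi\mid u,O\}^2\}\le(1-\eta)E\{E\{\xi\mid O\}^2\}+\eta E\{E\{\xi\mid B,O\}^2\}.
$$

We make this replacement for one observation at a time. It follows that $\beta_j$ can only increase if, instead of the amplitudes, each sign $\chi_k(z_i)$ with $(i,k)\ne(1,j)$ is revealed independently with probability $\eta$.

*The effect of the rest of the window.* Each bin occurs exactly once, so the other positions carry information about $z_1$. We control this through the positions at which nothing is revealed, as in the blanket argument of Balle et al. (2019). Reveal $z_i$ completely at every position $i\ge2$ with at least one revealed sign. This again can only increase $\beta_j$. Each bin other than $z_1$ remains unassigned independently with probability $\alpha=(1-\eta)^h$.

Let $S$ index the signs revealed at position 1. They confine $z_1$ to a coset of size $g\ge K2^{-|S|}$, and the posterior of $z_1$ is uniform on the unassigned bins of this coset. Except on an event of probability $\omega_j$, which depends only on $S$, the function $\chi_j$ sums to zero on the coset. In that case, $g\ge2$.

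Condition on such an $S$. Let $\nu\sim\mathrm{Bin}(g-1,\alpha)$ count the unassigned bins of the coset other than $z_1$. The average of $\chi_j(z)\chi_j(z_1)$ over the other $g-1$ bins is $-1/(g-1)$. The mean square of a posterior mean equals the expectation of its product with the variable being estimated. Here it is therefore

$$
E\Big\{\frac{1-\nu/(g-1)}{\nu+1}\Big\}
=\frac1{g-1}\sum_{i=0}^{g-2}\binom{g-1}{i+1}\alpha^i(1-\alpha)^{g-1-i}
\le\frac{\alpha^{-1}-1}{g-1}.
$$

Now use $1/(g-1)\le2^{|S|+1}/K$ and $\alpha^{-1}\le\exp(2h\eta)$, and average over $S$. For $j\in\mathcal K$, Equation (15) gives

$$
\beta_j\le\omega_j+\frac2K\big(\exp(2h\eta)-1\big)(1+\eta)^h\le\omega_j+\frac2K\big(\exp(3h\eta)-1\big)\le C\varepsilon^2.
$$

By (14), condition (13) holds with $\bar J=C\varepsilon^4$. Lemma 2 gives the second term of the finite-sample bound, and the larger of the two terms is at least half their sum. Finally, $Np^2\delta^2=c_0p^2/\bar J$ for all large $T$, so the truncated form of Lemma 2 also gives the bounds on $R$. ∎

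### A.4. Recovering the frequency: proof of Theorem 3

Define $\hat\lambda_k=E\{\lambda_k\mid\mathbf u\}$, $\hat\Delta=\hat\lambda_k-\hat\lambda_l$ and $J_{kl}=\|\hat\Delta\|^2$. For any function $w$ of $\mathbf u$ alone,

$$
|\langle w,\Delta\rangle|=|\langle w,\hat\Delta\rangle|\le\|w\|\sqrt{J_{kl}}.
$$

Let $D=m_k-m_l$, let $O$ be any function of $(u_j)_{j\ne k,l}$, and let $v$ be a bounded function of $O$. Conditioning on $f$ gives

$$
\langle v,\Delta\rangle=-E\{vD\},\qquad\langle v(u_k-u_l),\Delta\rangle=-2E\{vD^2\}.
$$

Both weights have squared norm at most $CE\{v^2\}$. Taking $v=E\{D\mid O\}$ and $v=E\{D^2\mid O\}$, respectively, we obtain

$$
E\{E\{D\mid O\}^2\}\le CJ_{kl},\qquad E\{E\{D^2\mid O\}^2\}\le CJ_{kl}.\tag{16}
$$

In particular, $J_{kl}\ge c\varepsilon^4$.

*Cross-talk of the mixture estimator.* Apart from an additive constant, criterion (8) divided by $N$ is at most $\log|\det\mathbf Q|^2-\kappa^{-1}\mathrm{tr}(\mathbf Q\hat{\mathbf C}\mathbf Q^*)+n\log\kappa$, where $\hat{\mathbf C}\to\mathbf I$ is the sample covariance of the sources. With probability tending to one, the maximizers therefore lie in a fixed compact set of invertible matrices. On this set, the normalized criterion converges uniformly. Its limit is maximal exactly when the fitted mixture equals the true pooled distribution.

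A finite Gaussian mixture determines its components and weights (Yakowitz and Spragins, 1968). After relabelling the fitted bins, a maximizer of the limit thus satisfies $\mathbf Q\,\mathrm{diag}(m(f))\,\mathbf Q^*=\mathrm{diag}(m'(f))$ for all $f$. Averaging over $f$ shows that $\mathbf Q$ is unitary, so $q_{jk}(m_k(f)-m'_j(f))=0$. Since the spectra are distinct, $\mathbf Q$ is a permutation matrix up to phases. This proves consistency of both $\mathbf W_{\rm mix}$ and the fitted spectra.

The stationarity equations of (8) in $\mathbf W$ are those of Lemma 1, with $\theta=\mathbf M'$ and limiting weights $\hat\lambda_k,\hat\lambda_l$. The weights are smooth and bounded, and their derivatives grow at most linearly. The matrix in Assumption 3 is their Gram matrix. It is invertible because $\hat\Delta\ne0$ and $\langle1,\hat\lambda_k\rangle=\langle1,\hat\lambda_l\rangle=1$.

Since $\psi$ lies in the span of $\hat\lambda_k,\hat\lambda_l$, it has the smallest norm among functions of $\mathbf u$ that satisfy (10). One such function is $(\hat\Delta-\langle\hat\Delta,\lambda_l\rangle)/J_{kl}$, whose squared norm is at most $C/J_{kl}$. Therefore

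$$
R(\mathbf W_{\rm mix},\mathbf M)\le C\sum_{k\ne l}\frac1{J_{kl}}.\tag{17}
$$

If the likelihood is given the frequency index, the same argument applies with $\lambda_k$ in place of $\hat\lambda_k$. Then $J_{kl}$ becomes $E\{d_{kl}\}\ge\varepsilon^2/\kappa^2$, which gives the classical upper bound in the last column of the table.

To bound (17), we show that $J_{kl}$ cannot be small for many pairs at once. The idea is to split the pairs into two groups. The amplitudes in the first group concentrate the posterior of $f$. This forces correlations in the second group, by the positivity argument behind the bound of Welch (1974).

**Lemma 3.** *Let $(k_i,l_i)$, $i=1,\dots,\rho$, be disjoint pairs of sources. Put $D_i=m_{k_i}-m_{l_i}$, $Y_i=u_{k_i}-u_{l_i}$ and $Y_{-i}=(Y_j)_{j\ne i}$. Suppose that $\tau\le\varepsilon^2/16$ and that, for every $i$,*

$$
E\{E\{D_i\mid Y_{-i}\}^2\}\le\tau,\qquad E\{E\{D_i^2\mid Y_{-i}\}^2\}\le\tau.
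$$

*Then $\rho\le C\varepsilon^{-2}\log(2+F\tau/\varepsilon^2)$.*

*Proof of Lemma:* Given $f$, the $Y_i$ are independent, with means $D_i$ and second moments at most $3\kappa^2$. For a partition of the indices into $\mathcal P$ and $\mathcal Q$, define

$$
\mathcal B=\Big\{f:\sum_{i\in\mathcal Q}D_i(f)^2\ge1\Big\}.
$$

Choose the partition by fair coin tosses. Suppose that $\sum_iD_i(f)^2\ge C_0$, where $C_0$ is a sufficiently large constant. Since $|D_i|\le\kappa$, Chebyshev's inequality shows that $f\in\mathcal B$ with probability at least $1/2$, even given that any one specified index lies in $\mathcal P$. Hence we can fix a partition for which

$$
E\Big\{1_{\mathcal B}\sum_{i\in\mathcal P}D_i^2\Big\}\ge\frac{\rho\varepsilon^2-C_0}4.\tag{18}
$$

Let $\pi_f=P(f\mid Y_{\mathcal P})$ and $\Lambda(f)=E\{\log(F\pi_f)\mid f\}$. Thus $\Lambda(f)$ is the Kullback–Leibler divergence of the law of $Y_{\mathcal P}$ given $f$ from its unconditional law. For densities $p,p'$ on the line with second moments at most $3\kappa^2$, Cauchy–Schwarz gives

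$$
\Big(\int y\,(p-p')\Big)^2\le12\kappa^2\int(\sqrt p-\sqrt{p'})^2\le12\kappa^2\,\mathrm{KL}(p\,\|\,p').
$$

The chain rule for the divergence therefore yields

$$
\Lambda(f)\ge c\sum_{i\in\mathcal P}E\{(D_i-\hat D_i)^2\mid f\},\qquad
\hat D_i=E\{D_i\mid Y_j,\ j\in\mathcal P,\ j<i\}.
$$

We have $E\{\hat D_i^2\}\le\tau\le\varepsilon^2/16$ and $(D_i-\hat D_i)^2\ge D_i^2/2-\hat D_i^2$. With (18), these give $E\{1_{\mathcal B}\Lambda\}\ge c\rho\varepsilon^2-C$. Applying Jensen's inequality twice,

$$
E\Big\{\sum_{f\in\mathcal B}\pi_f^2\Big\}=E\{1_{\mathcal B}(f)\pi_f\}
\ge\frac{E\{\exp(1_{\mathcal B}\Lambda)\}-1}F\ge\frac{\exp(c\rho\varepsilon^2-C)-1}F.\tag{19}
$$

Next, let $\boldsymbol\Gamma=E\{D_{\mathcal Q}D_{\mathcal Q}^T\mid Y_{\mathcal P}\}$. Then

$$
\|\boldsymbol\Gamma\|^2=\sum_{f,f'}\pi_f\pi_{f'}\big(D_{\mathcal Q}(f)^TD_{\mathcal Q}(f')\big)^2.
$$

Keeping only the terms with $f=f'\in\mathcal B$ shows that

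$$
\sum_{f\in\mathcal B}\pi_f^2\le\min(1,\|\boldsymbol\Gamma\|^2).\tag{20}
$$

By the second hypothesis, the diagonal of $\boldsymbol\Gamma$ satisfies $E\{\sum_i\Gamma_{ii}^2\}\le\rho\tau$.

Let $\boldsymbol\Gamma_0$ be the off-diagonal part of $\boldsymbol\Gamma$. For $i\in\mathcal Q$, put $Z_i=E\{D_i\mid Y_{-i}\}$, and let $\zeta=E\{\sum_{i\in\mathcal Q}Z_i^2\mid Y_{\mathcal P}\}$. By the first hypothesis, $E\{\zeta\}\le\rho\tau$. For distinct $i,j\in\mathcal Q$,

$$
E\{Z_iY_j\mid Y_{\mathcal P}\}=E\{D_iY_j\mid Y_{\mathcal P}\}=\Gamma_{ij}.
$$

Also, $E\{Y_{\mathcal Q}Y_{\mathcal Q}^T\mid Y_{\mathcal P}\}$ equals $\boldsymbol\Gamma_0$ plus a diagonal matrix with entries at most $3\kappa^2$. By Cauchy–Schwarz,

$$
\|\boldsymbol\Gamma_0\|^2=E\{Z^T\boldsymbol\Gamma_0Y_{\mathcal Q}\mid Y_{\mathcal P}\}
\le\sqrt\zeta\,\|\boldsymbol\Gamma_0\|\sqrt{\|\boldsymbol\Gamma_0\|+3\kappa^2}.
$$

Thus $\min(1,\|\boldsymbol\Gamma_0\|^2)\le C\zeta$, and the right side of (20) has expectation at most $C\rho\tau$. Comparing with (19) and writing $x=\rho\varepsilon^2$, we get

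$$
\exp(cx-C)\le1+CxF\tau/\varepsilon^2\le(1+Cx)(1+F\tau/\varepsilon^2).
$$

Taking logarithms gives $x\le C\log(2+F\tau/\varepsilon^2)$, which proves the Lemma.

*Counting the difficult pairs.* Let $t\le c_1\varepsilon^2$, where $c_1$ is a sufficiently small constant. Form a graph on the sources by joining $k$ and $l$ when $J_{kl}\le t$. By (16), any matching in this graph satisfies Lemma 3 with $\tau=Ct$. Its size is therefore at most

$$
\rho(t)=C\varepsilon^{-2}\log(2+Ft/\varepsilon^2).
$$

To bound the degree of a vertex $k$, group its neighbours into disjoint pairs, leaving out at most one. For such a pair $(l,l')$, the other pairs involve none of $k,l,l'$. Moreover,

$$
m_l-m_{l'}=(m_l-m_k)-(m_{l'}-m_k),\qquad(m_l-m_{l'})^2\le2(m_l-m_k)^2+2(m_{l'}-m_k)^2.
$$

Applying (16) to $(k,l)$ and $(k,l')$ again verifies the hypotheses of Lemma 3 with $\tau=Ct$. After enlarging the constant in $\rho(t)$, every degree is at most $2\rho(t)+1$. Every edge meets a maximal matching, so the graph has at most $C\rho(t)^2$ edges.

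Finally, recall that $J_{kl}\ge c\varepsilon^4$ for every pair. The pairs with $J_{kl}>c_1\varepsilon^2/2$ contribute at most $Cn^2/\varepsilon^2$ to (17). Grouping the other pairs into dyadic ranges of $J_{kl}$ gives

$$
\sum_{k\ne l}\frac1{J_{kl}}
\le\frac{Cn^2}{\varepsilon^2}+C\sum_{j\ge0}\frac{\big(j+\log(2+F\varepsilon^2)\big)^2}{2^j\varepsilon^8}
\le\frac{Cn^2}{\varepsilon^2}+\frac{C\log^2(2+F\varepsilon^2)}{\varepsilon^8}.
$$

The sum is also at most $Cn^2/\varepsilon^4$, which proves the Theorem when $r=n$. If $r<n$, then $F\varepsilon^2\ge1$, because otherwise $\varepsilon^{-2}\log(1+F\varepsilon^2)\ge F/2\ge n$. In this case, $\log(2+F\varepsilon^2)\le2\log(1+F\varepsilon^2)=2r\varepsilon^2$, and the displayed bound proves the Theorem. ∎
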